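# A Short Proof of the "Price of Anarchy" Bound for Nonlinear and Asymmetric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perakis bounded the price of anarchy for non-separable costs in terms of the asymmetry $c^2$ and the nonlinearity $A$ of the cost Jacobian. We prove her bound by checking that one function of one variable is nonincreasing. We assume a positive semidefinite Jacobian, nonnegative free-flow cost, and constants $c$ and $A$ that are valid on the segments joining the origin to the feasible points. The original proof also needs $A$ on these segments, and we show that the bound is false if $A$ is measured on the feasible region alone. Our argument gives the ratio $4/(4-c^2A)$ when $c^2A\le2$. When $c^2A>2$ it improves the ratio $c^2A^2-2(A-1)$ to $c^2A$. If $c$ is known only on a convex feasible region, an equally short variant gives exactly the original bound.

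**Keywords:** Price of Anarchy, Variational Inequalities, Asymmetric Costs, Jacobian Similarity.

## 1 Introduction

The price of anarchy, introduced by Koutsoupias and Papadimitriou [7], compares the total cost of selfish behavior with that of central control. Roughgarden and Tardos [10] showed that this ratio is at most $4/3$ in traffic networks with separable affine costs. Chau and Sim [1] studied non-separable symmetric costs. Perakis [8] treated costs that are both asymmetric and nonlinear. Her main result, Theorem 2 of [8], bounds the ratio by

$$P(c,A)=\begin{cases}\dfrac{4}{4-c^2A}&\text{if } c^2A\le 2,\\[2mm] c^2A^2-2(A-1)&\text{if } c^2A>2.\end{cases}$$

Her proof applies the mean value theorem on each side of the triangle formed by the origin, the user optimum and the system optimum. It then compares the Jacobians at the three intermediate points and reduces the bound to an optimization problem in two parameters.

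Correa, Schulz and Stier-Moses [2], [3] gave short proofs of many bounds of this kind. They reduce the problem to one inequality for the cost function, which remains to be verified for the class of costs at hand. Roughgarden [9] developed the two-parameter form of such inequalities under the name of smoothness. Han, Sun and Ang [6] obtained refinements of Perakis's bounds that involve a further quantity, the intrinsic cost of the system. We know [6] only through its abstract. The shortest proof of the bound $P(c,A)$ known to us is the original one.

We keep the smoothness template, and we complete a square as Perakis does. For affine costs our two weights are the ones she found. The new step is to move from the origin to the two solutions *simultaneously*, so that the required inequality becomes the sign of a single derivative. This gives the following results.

1. When $c$ and $A$ are valid between the origin and the feasible region, we prove the bound with **one differentiation and one use of each hypothesis** (Theorem 1). The feasible region need not be convex, and the Jacobian need not be invertible.

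2. Under these assumptions the same proof gives a **stronger bound**, which depends only on the product $c^2A$. It is asymptotically tight for every $c>1$ and $A\ge1$ if non-convex feasible regions are allowed.

3. The proof in [8] uses $c$ only between the two solutions. We recover $P(c,A)$ under **exactly the hypotheses that proof uses** (Theorem 2), so no case it covers is lost.

Section 2 fixes the model. Section 3 contains the main proof and discusses tightness. Section 4 examines where the hypotheses must hold, and Section 5 derives the semidefinite bounds. Numbered references to [8] are to the manuscript of December 2003.

## 2 The Equilibrium Problem

Let $K\subseteq\mathbb R^n$ be a feasible region and $F$ a cost function. A user-optimized solution is a point $x_u\in K$ such that

$$F(x_u)^Tx_u\le F(x_u)^Tz\quad\text{for all } z\in K. \tag{1}$$

In a traffic network, $K$ is the set of feasible arc flows, $F$ lists the arc travel times, and (1) expresses Wardrop's principle (Smith [11], Dafermos [4]).

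A system-optimized solution $x_s$ minimizes $F(z)^Tz$ over $K$. We assume that both solutions exist and write $Z_u=F(x_u)^Tx_u$ and $Z_s=F(x_s)^Tx_s$. We also set

$$D=\{tz:\ z\in K,\ 0\le t\le1\}.$$

If $K$ is convex and contains the origin, then $D=K$.

## 3 A Bound for Nonlinear and Asymmetric Costs

### 3.1 Measures of Asymmetry and Nonlinearity

Let $J(z)=\nabla F(z)$ and $S(z)=(J(z)+J(z)^T)/2$. We call $J(z)$ positive (semi)definite when $S(z)$ is, and we then write $\|w\|_z^2=w^TJ(z)w$.

**Definition 1** *Let $F$ be continuously differentiable near a set $X$, with $J$ positive semidefinite on $X$. We say that $F$ has **asymmetry constant** $c\ge0$ on $X$ if*

$$v^TJ(z)w\le c\,\|v\|_z\|w\|_z\quad\text{for all } z\in X,\ v,w\in\mathbb R^n. \tag{2}$$

*We say that $F$ has **similarity constant** $A\ge1$ on $X$ if*

$$\|w\|_z^2\le A\,\|w\|_{z'}^2\quad\text{for all } z,z'\in X,\ w\in\mathbb R^n. \tag{3}$$

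Condition (3) is the Jacobian similarity property of [8], which cites Sun [12] for it. For positive definite $J$, Perakis follows Hammond [5] and defines $c^2$ as the supremum of $w^TJ^TS^{-1}Jw/w^TSw$ over $z$ and $w\neq0$. Her constant satisfies (2) by the Cauchy–Schwarz inequality:

$$v^TJw=(S^{1/2}v)^T(S^{-1/2}Jw)\le\|v\|_z\,(w^TJ^TS^{-1}Jw)^{1/2}\le c\,\|v\|_z\|w\|_z .$$

Taking $v=S^{-1}Jw$ shows that it is the least constant that does.

### 3.2 The Bound

**Theorem 1** *Suppose that $F$ has asymmetry constant $c$ and similarity constant $A$ on $D$, and that $F(0)^Tz\ge0$ for all $z\in K$. Let $k=c^2A$. Then*

$$Z_u\le R(k)\,Z_s,\qquad\text{where}\quad R(k)=\begin{cases}\dfrac4{4-k}&\text{if } k\le2,\\[2mm] k&\text{if } k>2.\end{cases}$$

**Proof:** Write $x=x_u$ and $y=x_s$. Let $(\lambda,\mu)=(1,k/4)$ if $k\le2$, and $(\lambda,\mu)=(k/2,1/2)$ otherwise. In both cases

$$\lambda\ge1,\qquad 0\le\mu<1,\qquad 4\lambda\mu=c^2A, \tag{4}$$

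and $\lambda/(1-\mu)=R(k)$. For $0\le t\le 1$, consider

$$\varphi(t)=F(tx)^T(y-\mu x)-\lambda F(ty)^Ty .$$

With $p=\|x\|_{tx}$ and $q=\|y\|_{tx}$, conditions (2) and (3) give

$$\begin{aligned}\varphi'(t)&=y^TJ(tx)x-\mu\|x\|_{tx}^2-\lambda\|y\|_{ty}^2\\ &\le cpq-\mu p^2-\frac\lambda A\,q^2=-\Big(\sqrt\mu\,p-\sqrt{\lambda/A}\;q\Big)^2\le0 .\end{aligned}$$

Hence, by (1),

$$(1-\mu)Z_u-\lambda Z_s\le\varphi(1)\le\varphi(0)=-\mu F(0)^Tx-(\lambda-1)F(0)^Ty\le0. \qquad\square$$

We now read off the results of [8].

**(a) Nonlinear costs.** For $k\le2$ we have $P(c,A)=R(k)$. For $k>2$ we have

$$P(c,A)-R(k)=(k-2)(A-1)\ge0 .$$

Moreover, $Z_s=F(0)^Ty+\int_0^1\|y\|_{ty}^2\,dt\ge0$. Therefore $Z_u\le P(c,A)Z_s$, which is Theorem 2 of [8] with its constants measured on $D$. The new ratio is strictly smaller whenever $A>1$ and $c^2A>2$.

**(b) Affine costs.** If $F(z)=Gz+b$, the Jacobian is constant. Then $A=1$, and it does not matter where the constants are measured. We obtain Theorem 1 of [8]. For symmetric $G$ we have $c=1$, and the ratio is $4/3$.

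**(c) Other constant terms.** The assumption on $F(0)$ enters only in the last inequality of the proof. Without it, suppose that $m=\inf_{z\in K}F(0)^Tz$ is finite. Then $\varphi(0)\le-(\lambda+\mu-1)m$, and so

$$Z_u-m\le R(k)\,(Z_s-m).$$

If instead $F(0)=0$, the condition $\lambda\ge1$ is not needed, and $(\lambda,\mu)=(k/2,1/2)$ gives $Z_u\le kZ_s$ for every $k$. For affine costs these two statements are Corollaries 1 and 2 of [8].

### 3.3 Tightness of the Bound

For affine costs, [8, Section 3.3] gives tight examples. The next example covers every $c>1$ and $A\ge1$, using a feasible region with two points. We do not claim tightness for convex regions when $A>1$.

**Example:** Let

$$G=\begin{pmatrix}1&2/c-c\\ c&1\end{pmatrix},\qquad S=\frac{G+G^T}2=\begin{pmatrix}1&1/c\\ 1/c&1\end{pmatrix}\succ0 .$$

Direct multiplication gives $G^TS^{-1}G=c^2S$, so the least asymmetry constant of $G$ is $c$. For $\delta>0$, put

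$$\theta(s)=1-\Big(1-\frac1A\Big)\frac{\log(1+s^2/\delta^2)}{\log(1+1/\delta^2)} .$$

On $[0,1]$ this function goes monotonically from $1$ to $1/A$. It satisfies $\theta'(0)=0$ and $|s\theta'(s)|\le2/\log(1+1/\delta^2)$.

Let $r=\max\{c,\,2/(cA)\}$, let $e_1,e_2$ be the unit vectors of $\mathbb R^2$, and define

$$K=\{re_1,\ e_2\},\qquad F(z)=\theta(z_2)\,Gz+r(r-c)\,e_2 .$$

Then $F(0)^Tz\ge0$ on $K$. The Jacobian equals $G$ on the segment $[0,re_1]$, and it equals $\theta(s)G+s\theta'(s)Ge_2e_2^T$ at $se_2$. The last term tends to zero uniformly as $\delta\to0$. Hence $J$ is positive definite on $D$ for small $\delta$, and the least constants in (2) and (3) on $D$ tend to $c$ and $A$.

Since $F(re_1)=(r,r^2)$, the point $re_1$ satisfies (1), and $Z_u=r^2$. The point $e_2$ has total cost $1/A+r(r-c)$.

- If $k=c^2A>2$, then $r=c$, and the two costs are $c^2$ and $1/A$.
- If $k\le2$, then $r=2/(cA)$, and the two costs are $4/(kA)$ and $(4-k)/(kA)$.

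In both cases $Z_u/Z_s=R(c^2A)$ for every $\delta$. Thus Theorem 1 is asymptotically tight.

**Remark:** Section 4.3 of [8] presents an example with $A=2$ and $c^2A>2$ as attaining $P(c,A)$, which Theorem 1 rules out. There is no conflict. For the parameter $a\approx-17.08$ chosen there, the proposed equilibrium has the negative coordinate $(2+a)/4$ and is not feasible.

## 4 Where the Constants Are Measured

The definitions in [8] measure both constants on $K$. The proof there, however, applies similarity at points of the segments $[0,x_u]$ and $[0,x_s]$, which may lie outside $K$. An assumption of this kind cannot be avoided.

**Example:** Let $f(s)=e^{s-9}$ for $s\le9$ and $f(s)=s-8$ for $s\ge9$. Take

$$F(z)=(f(z_1),\ z_2+2),\qquad K=\{z:\ z_1+z_2=10,\ 0\le z_2\le1\}.$$

The Jacobian is continuous, diagonal and positive definite everywhere, and $F(0)>0$. On $K$ the Jacobian is the identity, so $c=A=1$ there and $P(c,A)=4/3$. Since $F(10,0)=(2,2)$, the point $(10,0)$ satisfies (1), with $Z_u=20$. The point $(9,1)$ has total cost $12$. Hence $Z_u/Z_s\ge5/3>4/3$.

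Asymmetry is different, because the proof in [8] uses it only on the segment $[x_s,x_u]$. This segment lies in $K$ when $K$ is convex. Our method covers this situation too, if the first term of $\varphi$ travels along that segment. The three segments below are those of the original proof. The simplification is that one derivative handles all of them.

**Theorem 2** *Suppose that $F$ has asymmetry constant $c$ on the segment $[x_s,x_u]$ and similarity constant $A$ on the union of the segments $[x_s,x_u]$, $[0,x_u]$ and $[0,x_s]$. Suppose also that $F(0)^Tz\ge0$ for all $z\in K$. Then $Z_u\le P(c,A)\,Z_s$.*

**Proof:** Take $x,y,\lambda,\mu$ as in the proof of Theorem 1. Let $\nu=A(\lambda-1)\ge0$, so that $(1+\nu)/(1-\mu)=P(c,A)$. With $z_t=y+t(x-y)$, consider

$$\psi(t)=F(z_t)^Ty-\mu F(tx)^Tx-\nu F(ty)^Ty .$$

With $p=\|x\|_{z_t}$ and $q=\|y\|_{z_t}$, conditions (2) and (3) give

$$\begin{aligned}\psi'(t)&=y^TJ(z_t)x-q^2-\mu\|x\|_{tx}^2-\nu\|y\|_{ty}^2\\&\le cpq-\frac\mu A\,p^2-\lambda q^2=-\Big(\sqrt{\mu/A}\;p-\sqrt\lambda\,q\Big)^2\le0 .\end{aligned}$$

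Hence, by (1) and the assumption on $F(0)$,

$$(1-\mu)Z_u-\nu Z_s\le\psi(1)\le\psi(0)\le Z_s. \qquad\square$$

## 5 The Semidefinite Bounds

Perakis handles singular Jacobians by a separate argument based on a matrix inequality. Neither proof above inverts a matrix, so these bounds follow as well.

**Corollary 1** *Suppose that $F$ has similarity constant $A$ on $D$ and that $F(0)^Tz\ge0$ for all $z\in K$. Let $0\le a_1<1/A$ and $a_2\ge1$ satisfy*

$$\begin{pmatrix}a_1S(z)&-J(z)^T/2\\-J(z)/2&a_2S(z)\end{pmatrix}\succeq0\quad\text{for all } z\in D. \tag{5}$$

*Then $Z_u\le\dfrac{a_2}{1-a_1A}\,Z_s$.*

**Proof:** Evaluating the quadratic form in (5) at $(sw,\,v/s)$ gives

$$v^TJ(z)w\le a_1s^2\|w\|_z^2+a_2s^{-2}\|v\|_z^2\quad\text{for all } s>0 .$$

Taking the infimum over $s$ yields (2) with $c^2=4a_1a_2$. The pair $(\lambda,\mu)=(a_2,\,a_1A)$ satisfies (4), and the proof of Theorem 1 gives $(1-\mu)Z_u\le\lambda Z_s$ for any such pair. $\square$

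**Remark:** For affine costs this is Theorem 3 of [8]. For nonlinear costs, the proof of Theorem 4 in [8] arrives at the ratio $(1+(a_2-1)A)/(1-a_1A)$, which is at least as large as ours. Suppose that (5) is known only on $[x_s,x_u]$, and that similarity holds as in Theorem 2. Then the proof of Theorem 2, with the same pair $(\lambda,\mu)$, gives exactly that ratio.
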